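\documentclass[aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Trace}{\operatorname{Tr}}
\newcommand{\wBP}{\omega_{\mathrm{BP}}}
\newcommand{\Dk}{\mathcal D}

\begin{document}

\title{The Boson peak of dilute Euclidean Random Matrices with Gaussian springs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the Boson peak of scalar vibrations on Poisson points joined by
springs $e^{-r^2/2}$, in the limit of small density $\rho$. In three dimensions
we prove that $g(\omega)/\omega^2$, averaged over a narrow window in $\ln\omega$,
tends to a log-normal curve. Its maximum lies at
$\wBP\sim(e/2)\exp[-9/(256\pi^2\rho^2)]$, its height is asymptotically an explicit
multiple of $1/\wBP$, and its modes are carried by single particles in large
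cavities. The result extends to springs $e^{-r^s/s}$ in dimension $D\ge3$, for
$0<s<D$. For Gaussian springs in two dimensions, the integrated density of states
has Debye scaling if and only if $\rho\ge1/2\pi$.
\end{abstract}
\maketitle

\section{Introduction}

The Boson peak (BP) is the maximum of the vibrational density of states
$g(\omega)$ divided by its Debye form $\omega^{D-1}$. One of the simplest
off-lattice systems to display it consists of particles placed independently at
density $\rho$, each pair being joined by a scalar spring $f(r)$. The Hessian is
then a Euclidean Random Matrix (ERM)~\cite{MPZ}. Three findings about this model
lead to our question.

\begin{enumerate}
\item Grigera, Mart\'\i n-Mayor, Parisi and Verrocchio~\cite{GMPV} resummed the
$1/\rho$ expansion and traced the BP to a {\bf mechanical instability} at a
density $\rho_c$. In their theory $\wBP\propto\rho-\rho_c$, and the height is
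proportional to $(\rho-\rho_c)^{-1/2}$.

\item The same authors saw numerically that a peak also grows on diluting the
{\bf purely Gaussian model} $f(r)=e^{-r^2/2}$, whose Hessian is never negative.
They proposed to regard this as the case $\rho_c=0$. Later resummations~\cite{VF}
and simulations~\cite{BVF} of this model concern moderate and high densities,
where $\wBP\propto\sqrt\rho$.

\item For {\bf dilute exponential springs}, Amir, Oreg and Imry~\cite{AOI}
obtained an approximate density of states, and Amir et al.~\cite{AKVOI} argued
from percolation that a Debye regime survives at the lowest frequencies. The
latter discard the modes of isolated particles, since their number vanishes
faster than any power of $\omega$. They warn that this may fail for springs of
faster decay.
\end{enumerate}

What, then, is the critical behavior of the Gaussian model at $\rho_c=0$? We
answer this question rigorously. In $D=3$, as $\rho\to0$ and after a local average
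in $\ln\omega$,
\begin{equation}\label{INTRO}
\frac{g(\omega)}{\omega^2}=\frac{4e^{-3\gamma/2}}{\sqrt\pi}\,e^{\ell}
\left[\exp\left(-\frac{3}{4\ell}\ln^2\frac{\omega}{\wBP}\right)+o(1)\right],
\qquad \wBP\sim\frac e2\,e^{-\ell},\qquad \ell=\frac{9}{256\pi^2\rho^2}.
\end{equation}
Here $\gamma$ is Euler's constant, $\sim$ means that the ratio tends to one, and
the error is uniform in $\omega$. Isolated particles are indeed negligible as
$\omega\to0$, but they make up the entire peak. A log-normal curve has long served
as an empirical fit to the BP of glasses~\cite{MNS}.

The leading exponential in (\ref{INTRO}) can be guessed from the probability of
an empty ball. The difficulty is to exclude all other soft modes, uniformly in
density and frequency. Moreover the peak is so broad that the prefactor of $\wBP$
requires a count of modes with relative error $o(1/\ell)$.

The closest rigorous work known to us concerns random walks. Fontes and
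Mathieu~\cite{FM} found the competition between diffusion and weakly attached
sites in the exponent of a lattice return probability. Flegel~\cite{Flegel}
showed that such a site can carry the lowest Dirichlet eigenvector. On Poisson
points with rates $e^{-r^s}$, Caputo and Faggionato~\cite{CF} estimated mixing
times and found a transition in the density when $s=D$. We know of no earlier
determination of the position, height or shape of the peak in the dilute limit.

Sec.~\ref{MODEL} defines the model and finds the law of a diagonal entry of the
Hessian. Sec.~\ref{COUNT} compares that law with the spectrum.
Secs.~\ref{BOSON} and~\ref{MODES} derive the peak and describe its modes for a
family of springs. Sec.~\ref{GAUSS} specializes to Gaussian springs, and
sec.~\ref{CONCL} concludes.

\section{The model and the stiffness of one particle}\label{MODEL}

Let $X$ be a Poisson process of density $\rho$ in $\mathbb R^D$, $D\ge2$, and let
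$f(x)=e^{-|x|^s/s}$ with $0<s\le D$. The Hessian and its quadratic form are
\begin{equation}
M_{xy}=-f(x-y)\quad(x\ne y),\qquad M_{xx}=W_x=\sum_{y\ne x}f(x-y),\qquad
Q(\phi)=\sum_{\{x,y\}}f(x-y)(\phi_x-\phi_y)^2 .
\end{equation}
We write $Q_B$ for the part of $Q$ due to springs with both ends in $B$. Let
$M_\Lambda$ be the restriction of $M$ to displacements vanishing outside
$\Lambda=[-L,L]^D$. The integrated density of states $N(\lambda)$,
$\lambda=\omega^2$, is the distribution function of the weak limit, as
$L\to\infty$, of the mean eigenvalue counting measure divided by $\rho|\Lambda|$.

The limit exists. Deleting the springs that leave $\Lambda$ gives the matrix of
Ref.~\cite{GMPV}, whose counting function is subadditive in the box. The deletion
removes a nonnegative diagonal matrix of mean trace $o(|\Lambda|)$, so it does not
affect the limit. The limit $L\to\infty$ is always taken first, and ``per
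particle'' refers to the upper limit of a mean divided by $\rho|\Lambda|$.

Let $v_D$ be the volume of the unit ball. To $\lambda\in(0,1)$ we associate
\begin{equation}\label{SCALES}
u=\ln\frac1\lambda,\qquad r=(su)^{1/s},\qquad m=m(u)=\rho v_Dr^D,\qquad
\theta=\theta(u)=m'(u)=\frac{Dm}{su}=D\rho v_Dr^{D-s}.
\end{equation}
A spring of length $r$ has strength $\lambda$, and a ball of radius $r$ is empty
with probability $e^{-m}$. The letters $c,C$ denote positive constants that may
change from line to line. They do not depend on $\rho$ or $\lambda$ within the
stated ranges.

By Mecke's formula, the stiffness $W_x$ of a typical particle has the law of
$W=\sum_{y\in X}f(y)$. Put
\begin{equation}
F(\lambda)=\Prob(W\le\lambda),\qquad
\Dk(\theta)=\frac{e^{-\gamma\theta}}{\Gamma(1+\theta)},\qquad
H(\theta)=\int_0^1\frac{1-y^\theta}{1-y}\,dy .
\end{equation}

\begin{lemma}\label{LAW}
$F$ is absolutely continuous, and $F(\lambda)\le e^{-m}$. As $u\to\infty$,
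uniformly for $\theta$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{NU}
F(\lambda)=[\Dk(\theta)+o(1)]\,e^{-m},\qquad
\nu(u):=\frac{\lambda F'(\lambda)}{F(\lambda)}=\theta+\theta'(u)H(\theta)+o(1/u).
\end{equation}
\end{lemma}

\begin{proof}
The event $W\le\lambda$ requires the ball of radius $r$ to be empty. Given this,
$Z=W/\lambda$ equals $\sum_je^{-v_j}$, where the $v_j$ form a Poisson process on
$(0,\infty)$ of intensity $\theta(u+v)=\theta\,(1+v/u)^{D/s-1}$. Splitting off the
constant intensity $\theta$ gives $Z=Z_0+Z_1$, with independent terms and
$\E Z_1=O(1/u)$. The variable $Z_0$ has the generalized Dickman law, for which
$\Prob(Z_0\le y)=\Dk(\theta)y^\theta$ on $[0,1]$~\cite{ABT}. Hence
\begin{equation}\label{DICK}
\Prob(Z\le y)=\Dk(\theta)\,\E(y-Z_1)_+^\theta,\qquad 0\le y\le1,
\end{equation}
which proves the first formula.

Mecke's formula gives
$\E[W\psi(W)]=\int_0^1\theta(-\ln w)\,\E\psi(W+w)\,dw$ for bounded $\psi$. As
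$W>0$ almost surely, $F$ has a density, and
\begin{equation}
\nu(u)=\E[\theta(u+V)\mid Z\le1],\qquad V=-\ln(1-Z).
\end{equation}
By (\ref{DICK}), $\Prob(V>v\mid Z\le1)\le Ce^{-v\min(\theta,1)}$ and
$\E[V\mid Z\le1]=H(\theta)+o(1)$. Expanding $\theta(u+V)$ to first order leaves a
remainder of mean $O(u^{-2})$.
\end{proof}

\section{Counting the soft modes}\label{COUNT}

The following comparison says that there is one soft mode for each particle with
$W_x\le\lambda$, and that essentially all others fit within a Debye term.

\begin{proposition}\label{MAIN}
Fix $\rho_0,\theta_0>0$. There are $u_0$ and $C$ such that, for $\rho\le\rho_0$,
$u\ge u_0$, $\theta\ge\theta_0$ and $u^{-D}\le\delta\le1$,
\begin{align}
N(\lambda)&\le(1+u^{-D})\,e^{m\tau^D}F((1+\delta)\lambda)+u^{-D}e^{-m}
+A_\rho\,\delta^{-D}\lambda^{D/2},\label{UP}\\
N(\lambda)&\ge(1-u^{-D})\,F((1-\delta)\lambda)-u^{-D}e^{-m},\label{LOW}
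\end{align}
where $\tau=(\ln u)^3/u$ and $A_\rho=C\exp(C\rho^{-s/D})$.
\end{proposition}

In this range $cu\le m\le Cu^{D/s}$. We call a quantity {\em negligible} if it is
$O(u^{-k}e^{-m})$ for every $k$. It suffices to treat continuity points of $N$,
because the bounds are continuous in $\lambda$. A {\em $b$-chain} is a sequence of
particles with consecutive distances at most $b$.

\subsection{The acoustic modes}

Put $a=2\rho^{-1/D}$. Attach to each edge of $a\mathbb Z^D$ the open cube of side
$a/2$ centered at its midpoint, and call the edge open if this cube contains a
particle. The cubes are disjoint, so this is independent bond percolation. Its
parameter $1-1/e$ exceeds $1/2$, so it is supercritical. Particles attached to
adjacent edges are within $b=a(1+\sqrt D/2)$ of each other.

For $z\in\mathbb Z^D$, let $z^*$ be the nearest site of the infinite cluster in the
$\ell^1$ norm. Choose an {\em anchor} $y_z$, a particle attached to an open edge at
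$z^*$. All choices are made by translation-covariant rules. We use the following
consequence of the estimates of Antal and Pisztora~\cite{AP}, given in
Ref.~\cite{GM}, Eqs.~(9) and~(13). In supercritical bond percolation, both
$|z^*-z|$ and the length of the shortest open path from $z^*$ to $(z+e_i)^*$ have
exponential tails.

Let $T_z\ge1$ be the least integer such that $y_z$ is joined to each $y_{z+e_i}$
by a $b$-chain of at most $T_z$ steps inside the ball $B(az,aT_z)$. Then
\begin{equation}\label{TAIL}
\Prob(T_z>k)\le Ce^{-ck},
\end{equation}
with constants depending only on $D$. Define $z(x)$ by $x\in az(x)+[0,a)^D$. For a
displacement $\phi$ vanishing outside $\Lambda$, set $U(z)=\phi_{y_z}$, and set
$\tilde\phi_x=U(z(x))$ for $x\in X\cap\Lambda$.

\begin{lemma}\label{SOUND}
For every $\mu>0$ there is a subspace of displacements, of codimension at most
$C(\mu/f(b))^{D/2}$ per particle, on which $\mu\|\tilde\phi\|^2\le Q(\phi)$.
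\end{lemma}

\begin{proof}
Let $\nabla_iU(z)=U(z+e_i)-U(z)$ and $w_z=T_z^{D+2}$. Cauchy--Schwarz along
self-avoiding chains gives
$|\nabla U(z)|^2\le DT_zf(b)^{-1}Q_{B(az,aT_z)}(\phi)$. If $x\in B(az,aT_z)$, then
$T_z/w_z\le\max(1,|z-x/a|)^{-D-1}$, which is summable in $z$. Therefore
\begin{equation}\label{GRAD}
\|w^{-1/2}\nabla U\|^2\le Cf(b)^{-1}Q(\phi).
\end{equation}

By (\ref{TAIL}), with probability tending to one no site with $az\notin2\Lambda$
has its anchor in $\Lambda$. On the complementary event we take the zero subspace,
at a mean cost $o(|\Lambda|)$. Otherwise we regard $U$ as a function on the torus
$\mathbb T$ formed by the sites with $az\in3\Lambda$. Note that
$|\mathbb T|\le C\rho|\Lambda|$. Let $n_z$ count the particles in the cell of $z$.
It is a Poisson variable of mean $2^D$, and $\|\tilde\phi\|\le\|n^{1/2}U\|$.

Write $\sigma(k)^2=\sum_j|e^{ik_j}-1|^2$ and fix $k_0>0$. Require $\hat U(k)=0$
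whenever $\sigma(k)\le k_0$. For large $L$ these are at most $Ck_0^D|\mathbb T|$
conditions. They imply
\begin{equation}
n^{1/2}U=\mathcal T\,(w^{-1/2}\nabla U),\qquad
\mathcal T=(n^{1/2}\mathcal B)\,\mathcal V\,(\mathcal Bw^{1/2}),
\end{equation}
where $\mathcal B$ is the Fourier multiplier $\sigma^{-1/2}1_{\sigma>k_0}$, and
$\mathcal V$ is the contraction with components $(e^{-ik_j}-1)/\sigma$.

We now use the Schatten-norm estimate of Kato, Seiler and Simon~\cite{Simon}, with
$q=D+1$:
\begin{equation}
\|n^{1/2}\mathcal B\|_{2q}^{2q}\le
\sum_zn_z^q\;\frac1{|\mathbb T|}\sum_{\sigma(k)>k_0}\sigma(k)^{-q}
\le\frac C{k_0}\sum_zn_z^q .
\end{equation}
On a finite torus the first step is the Lieb--Thirring inequality
$\Trace(\mathcal Bn\mathcal B)^q\le\Trace(n^q\mathcal B^{2q})$~\cite{LT}. The same
bound holds with $w$ in place of $n$. Both have bounded $q$th moments, so
H\"older's inequality gives $\E\|\mathcal T\|_q^q\le C|\mathbb T|/k_0$. The mean
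number of singular values above $1/k_0$ is thus at most $Ck_0^D|\mathbb T|$.
Require $w^{-1/2}\nabla U$ to be orthogonal to the corresponding right singular
vectors. Then (\ref{GRAD}) yields
$\|\tilde\phi\|^2\le Ck_0^{-2}f(b)^{-1}Q(\phi)$. Take $k_0^2=C\mu/f(b)$.
\end{proof}

\subsection{Isolated groups of particles}

Let $\eta=(\ln u)^2/u$ and $r_1=(1-\eta)r$, so that
\begin{equation}\label{STRONG}
f(r_1)\ge\lambda\,e^{c(\ln u)^2}.
\end{equation}
A finite set $S\subset X$ is {\em isolated} if its distance from $X\setminus S$
exceeds $r_1$. Such sets are very compact. This is the compression phenomenon of
continuum percolation~\cite{Penrose,Alexander,PY}, and we prove the version we
need by the method of those works.

\begin{lemma}\label{COMPRESS}
Fix $K_0>0$. The probability that a typical particle, placed at $0$, lies in an
isolated set $S$ with $\tau r<\max_{y\in S}|y|\le K_0r$ is negligible.
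\end{lemma}

\begin{proof}
Take $r$ as the unit of length, so that the density is $m/v_D$. For
$\varrho\in[1/2,1]$,
\begin{equation}\label{TWOBALLS}
|B(0,\varrho)\cup B(y,\varrho)|\ge v_D\,[\varrho^D+c_1\min(|y|,1)].
\end{equation}
Fix $d_0\in(0,1)$ with $d_0^{D-1}\le c_1/2$. Let $y$ be the point of $S$ farthest
from $0$.

If $\tau<|y|\le d_0$, the part of $B(0,r_1)\cup B(y,r_1)$ outside the closed ball
$B(0,|y|)$ is empty. By Mecke's formula and (\ref{TWOBALLS}), this case has
probability at most $m\exp[-m(1-D\eta+c_1\tau/2)]$. That is negligible, since
$\eta=o(\tau)$ and $m\tau\ge c(\ln u)^3$.

If $|y|>d_0$, tile space by cubes of a small fixed diameter $\epsilon_0$. Let $A$
be the union of the cubes meeting $S$, and let $A^+$ be its neighborhood of radius
$\varrho=r_1-\epsilon_0$. Then $A^+\setminus A$ is empty. Choose a hyperplane
through $0$ and $y$, and consider a line perpendicular to it, at distance
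$d<\varrho$ from $A$. It meets $A^+\setminus A$ in a length at least
$2(\varrho^2-d^2)^{1/2}$. For $d=0$ this length is supplied by the two segments
beyond the extreme points of $A$ on the line. Integration over the lines gives
\[
|A^+\setminus A|\ge|B(0,\varrho)\cup B(y,\varrho)|\ge v_D(1+c_1d_0/2)
\]
for small $\epsilon_0$ and large $u$. There are boundedly many possible sets $A$,
so this case is negligible too.
\end{proof}

Around a particle $x$ center a cube $\Box_x$ made of $\lceil m^2\rceil^D$ tiles of
side $r/(4\sqrt D)$. Each tile is empty with probability at most $e^{-c_2m}$. Put
$J=\lceil2/c_2\rceil$. Call a particle {\em bound} if some $r_1$-chain leads from
it to a distance greater than $2\sqrt D\,Jr$. Anchors are bound, since
$b/r=Cm^{-1/D}$ is small. Call $x$ {\em regular} if the following hold.
\begin{itemize}
\item[(a)] $\Box_x$ has fewer than $J$ empty tiles, the concentric cube of double
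side has at most $m^{2D+2}$ particles, and $T_{z(x)}\le m^2$.
\item[(b)] Either $x$ is bound, or all particles in the shell
$\mathcal A_x=\{y:\tau r<|y-x|\le2r\}$ are bound.
\end{itemize}

\begin{lemma}\label{REG}
The fraction of irregular particles is negligible. If $x\in\Lambda$ is regular,
$y$ is bound and $|y-x|\le2r$, then
\begin{equation}\label{PATH}
(\phi_y-\tilde\phi_x)^2\le m^{2D+2}f(r_1)^{-1}Q_{\Box_x}(\phi).
\end{equation}
Each spring lies in $\Box_x$ for at most $m^{2D+2}$ regular particles $x$.
\end{lemma}

\begin{proof}
The first condition in (a) fails with probability at most $(Cm^{2D})^Je^{-2m}$.
The second concerns a Poisson count of mean $O(m^{2D+1})$. The third fails for a
fraction $2^{-D}\E[n_0;T_0>m^2]$ of the particles. All three failures are
negligible. If (b) fails, $x$ and some $y\in\mathcal A_x$ are unbound. The union
of their $r_1$-connected components is then an isolated set covered by
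Lemma~\ref{COMPRESS}.

Let $x$ be regular. Call a layer of tiles perpendicular to an axis {\em full} if it
has no empty tile. Particles in touching tiles are within $r/2$. There are full
layers in each direction, and layers of different directions intersect. So all
particles in full layers are joined by $r_1$-chains inside $\Box_x$.

An $r_1$-chain visiting $j$ parallel layers moves at most $2jr$ along their normal.
Take the chain from a bound particle and stop it on first exceeding the distance
$2\sqrt D\,Jr$. If it lies in $\Box_x$, it visits more than $J$ parallel layers,
and hence a full one. This applies to $y$. It also applies to $y_{z(x)}$, which is
within $a(m^2+\sqrt D)=o(m^2r)$ of $x$. These two particles are therefore joined in
$\Box_x$ by a self-avoiding $r_1$-chain of at most $m^{2D+2}$ steps, and
Cauchy--Schwarz gives (\ref{PATH}).

Finally, if $\Box_x$ meets $\Box_{x'}$, then $x'$ lies in the doubled cube around
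$x$. This proves the last claim.
\end{proof}

\subsection{Proof of Proposition~\ref{MAIN}}

Let $W'_x$ be the contribution of $\mathcal A_x$ to $W_x$, and $W''_x$ that of the
particles beyond $2r$. As $\E W''_x\le Cu^C\lambda^{2^s}$, for large $u$ we have
\begin{equation}\label{FAR}
\Prob(W''_x>\delta\lambda/2)\le u^{-D}/2 .
\end{equation}

{\em Upper bound.} Call $x\in\Lambda$ {\em pinned} if it is irregular or if
$W'_x\le(1+\delta/2)\lambda$. Impose $\phi_x=\tilde\phi_x$ at pinned particles, and
impose the conditions of Lemma~\ref{SOUND} with $\mu=400\lambda/\delta^2$. The
inner ball, the shell and the exterior are independent, so
\[
F((1+\delta)\lambda)\ge e^{-m\tau^D}\,
\Prob\big(W'_x\le(1+\delta/2)\lambda\big)\,(1-u^{-D}/2).
\]
The number of conditions per particle is thus bounded by the right side of
(\ref{UP}). By the min-max principle, it remains to show that
$Q(\phi)>\lambda\|\phi\|^2$ for each nonzero $\phi$ obeying them.

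If $x\in\Lambda$ is neither pinned nor bound, put
$\bar\phi_x=\sum_{y\in\mathcal A_x}f(x-y)\phi_y/W'_x$. Otherwise put
$\bar\phi_x=\phi_x$. In the first case, Jensen's inequality gives
\[
(\phi_x-\bar\phi_x)^2\le\frac1{W'_x}\sum_{y\in\mathcal A_x}f(x-y)(\phi_x-\phi_y)^2 .
\]
By (b), each of these springs joins an unbound particle to a bound one, so it
occurs for only one $x$. Hence
$\|\phi-\bar\phi\|^2\le Q(\phi)/[(1+\delta/2)\lambda]$.

At every unpinned $x$, the value $\bar\phi_x$ is an average over bound particles
within $2r$. At pinned ones $\bar\phi_x=\tilde\phi_x$. Lemma~\ref{REG} therefore
gives $\|\bar\phi-\tilde\phi\|^2\le m^{4D+4}Q(\phi)/f(r_1)$. By (\ref{STRONG}) and
the triangle inequality,
\begin{equation}
\|\phi\|\le\sqrt{Q(\phi)/\lambda}\,
\left[(1+\delta/2)^{-1/2}+m^{2D+2}e^{-c(\ln u)^2}+\delta/20\right].
\end{equation}
The first term in the bracket is at most $1-\delta/6$, and the second is
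$o(u^{-D})$. So the bracket is less than one.

{\em Lower bound.} Let $Y$ consist of the particles $x\in\Lambda$ such that
$W_x-W''_x\le(1-\delta)\lambda$, $W''_x\le\delta\lambda/2$, and no other particle
$y$ within $2r$ has $W_y\le\lambda$. The principal submatrix on $Y$ has absolute
row sums at most $W_x+W''_x\le\lambda$. Thus $M_\Lambda$ has at least $|Y|$
eigenvalues in $[0,\lambda]$.

By independence and (\ref{FAR}), the first two conditions hold with probability at
least $(1-u^{-D})F((1-\delta)\lambda)$. If they hold and the third fails, then
$\{x,y\}$ is isolated and $r\le|x-y|\le2r$. This is negligible by
Lemma~\ref{COMPRESS}. \hfill$\square$

\subsection{Two further estimates}

Take $\delta=u^{-D}$ and use Lemma~\ref{LAW}. For $\rho\le\rho_0$, large $u$, and
$\theta$ in a compact subset of $(0,\infty)$, we get
\begin{equation}\label{SHARP}
|N(\lambda)-F(\lambda)|\le C\varepsilon F(\lambda)+A_\rho u^{D^2}\lambda^{D/2},
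\qquad \varepsilon=u^{1-D}(\ln u)^{3D}.
\end{equation}

We also need the elementary lower bound
\begin{equation}\label{TENT}
N(\lambda)\ge c\rho^{-1-D/2}\lambda^{D/2}\qquad\text{for }\lambda\le c\rho^{1+2/D}.
\end{equation}
To prove it, tile space by cubes of side $l$ with $\rho l^D\ge C$. Let $\psi_j$ be
the distance to the complement of the $j$th cube, divided by $l$. Then
$\E Q(\psi_j)\le C\rho^2l^{D-2}$, and $\|\psi_j\|^2\ge c\rho l^D$ with probability
at least $3/4$. So $Q(\psi_j)\le C\rho l^{-2}\|\psi_j\|^2$ and $\psi_j\ne0$ with
probability at least $1/2$. The $\psi_j$ are orthogonal, and
$Q(\sum c_j\psi_j)\le2\sum c_j^2Q(\psi_j)$ because a spring has two ends. Hence
$N(2C\rho/l^2)\ge1/(2\rho l^D)$, which is (\ref{TENT}).

\section{The Boson Peak}\label{BOSON}

In this section and the next, $s<D$. The function $e^{-m}/\lambda^{D/2}$ is largest
where $\theta=D/2$. This happens at $\omega=e^{-\ell}$, with
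\begin{equation}
\ell=\frac1{2s}\,(2\rho v_D)^{-s/(D-s)} .
\end{equation}
Writing $\omega=e^{-\xi\ell}$ with $\xi>0$, we have
\begin{equation}\label{PHI}
u=2\ell\xi,\qquad \theta=\frac D2\,\xi^{D/s-1},\qquad
\frac{e^{-m}}{\omega^D}=e^{\ell\Phi(\xi)},\qquad \Phi(\xi)=D\xi-s\xi^{D/s}.
\end{equation}
The function $\Phi$ is strictly concave, with maximum $\Phi(1)=D-s$. It changes
sign at $\xi_D=(D/s)^{s/(D-s)}$. The acoustic term is small on this scale, since
\begin{equation}\label{SMALLA}
\ln A_\rho=O(\ell^{1-s/D})=o(\ell)\qquad(\rho\to0).
\end{equation}

We measure $g(\omega)/\omega^{D-1}$ with a finite resolution. Fix a $C^1$
probability density $K$ of mean zero, with $K(v)+|K'(v)|\le Ce^{-c|v|}$. Put
$K_h(v)=K(v/h)/h$ and
\begin{equation}
R_h(\omega)=\int K_h\!\left(\ln\frac{\omega'}\omega\right)
\frac{dN(\omega'^2)}{\omega'^D}.
\end{equation}
When $dN=g(\omega)\,d\omega$, this is the average of $g(\omega)/\omega^{D-1}$ over a
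window of width $h$ in $\ln\omega$. The width may tend to zero with $\rho$.

\begin{theorem}\label{PEAK}
Let $D\ge2$ and $0<s<D$, and put
\begin{equation}
R_*=\frac{2e^{-\gamma D/2}}{\Gamma(D/2)}\,e^{(D-s)\ell},\qquad
\Sigma^2=\frac{s\ell}{D(D-s)} .
\end{equation}
As $\rho\to0$, uniformly for $\ell^{-1/2}\le h\le1$,
\begin{equation}\label{SHAPE}
\sup_{\omega>0}\left|\frac{R_h(\omega)}{R_*}
-\exp\left(-\frac{(\ln\omega+\ell)^2}{2\Sigma^2}\right)\right|\to0 .
\end{equation}
If $D\ge3$, every global maximizer $\wBP$ of $R_h$ satisfies
\begin{equation}\label{POSITION}
\wBP\sim\exp\left[-\ell+\tfrac12H(D/2-1)\right].
\end{equation}
\end{theorem}

\begin{proof}
We use the variable $t=\ln\omega+\ell=\ell(1-\xi)$, and put
$I(t)=N(\omega^2)/\omega^D$ and $I_F(t)=F(\omega^2)/\omega^D$.

{\em Away from the peak.} Let $\xi_0=(D-s)/2D$, and choose $\xi_1>1$ with
$s\xi_1^{D/s}\ge2D\xi_1$. There are three ranges.
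\begin{itemize}
\item For $\xi\le\xi_0$, including $\omega\ge1$, the bound $N\le1$ gives
$I\le e^{(D-s)\ell/2}$.
\item For $\xi_0\le\xi\le\xi_1$, Eqs.~(\ref{SHARP}) and~(\ref{SMALLA}) give
$I\le Ce^{\ell\Phi(\xi)}+e^{o(\ell)}$.
\item For $\xi\ge\xi_1$, use (\ref{UP}) with $\delta=1$. Here $\tau^D\le1/4$,
$F(2\lambda)\le e^{-3m/4}$ and $m\ge Du$, so $I\le3+A_\rho$.
\end{itemize}
The same bounds hold for $I_F$. By concavity of $\Phi$,
\begin{equation}\label{GLOBAL}
I,I_F\le CR_*\ \text{ for all }t,\qquad
I,I_F\le CR_*e^{-c\sqrt\ell}\ \text{ for }|t|\ge\ell^{3/4}.
\end{equation}
Integration by parts gives
\begin{equation}\label{PARTS}
R_h(t)=\int[DK_h(v)-K_h'(v)]\,I(t+v)\,dv,
\end{equation}
and the kernel is bounded in modulus by $Ch^{-2}e^{-c|v|/h}$. Hence $R_h=o(R_*)$
uniformly for $|t|\ge2\ell^{3/4}$.

{\em The peak of $F$.} The reduced density belonging to $F$ is
$R_0=2\lambda F'(\lambda)/\omega^D$, which equals $2\nu I_F$ for $\lambda<1$. By
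Lemma~\ref{LAW}, $R_0(0)\sim D\,\Dk(D/2)e^{(D-s)\ell}=R_*$. We have $u=2\ell-2t$
and $\theta'(2\ell)=1/(4\Sigma^2)$. So (\ref{NU}) gives, uniformly for
$|t|\le3\ell^{3/4}$,
\[
\nu=\frac D2+\frac{H(D/2)-2t+o(1+|t|)}{4\Sigma^2},\qquad
\frac{d\ln I_F}{dt}=2\nu-D .
\]
Integrate the second relation and add $\ln\nu$. Since $H(D/2)-2/D=H(D/2-1)$, the
result is
\begin{equation}\label{QUAD}
\ln R_0(t)=\ln R_1-\frac{(t-t_0)^2+o(1+t^2)}{2\Sigma^2},\qquad
t_0=\tfrac12H(D/2-1),
\end{equation}
where $R_1\sim R_*$ does not depend on $t$. In the same window, $I_F$ is comparable
to $R_0$, has logarithmic slope $o(1)$, and is at least $R_*e^{-C\sqrt\ell}$. Thus
(\ref{SHARP}) gives $I=[1+O(\varepsilon)]I_F$ there.

{\em Averaging.} Let $|t|\le2\ell^{3/4}$. Compare (\ref{PARTS}) with the same
formula for $F$. By (\ref{GLOBAL}), the range $|v|>\ell^{3/4}$ contributes
$O(R_*e^{-c\ell^{3/4}})$ to each. It contributes no more than this to
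$\int K_h(v)R_0(t+v)\,dv$, because $R_0$ has integral at most $CR_*$ over any unit
interval. Consequently
\begin{equation}
R_h(t)=\int_{|v|\le\ell^{3/4}}K_h(v)R_0(t+v)\,dv+O(\varepsilon/h)\,R_0(t).
\end{equation}
Insert (\ref{QUAD}). The exponent below is $o(|v|)$ and $K_h$ has mean zero, so
\[
\int_{|v|\le\ell^{3/4}}K_h(v)
\exp\left(-\frac{2(t-t_0)v+v^2+o(v^2)}{2\Sigma^2}\right)dv
=1-\frac{\int v^2K_h}{2\Sigma^2}+o\!\left(\frac1\ell\right)
+O\!\left(\frac{1+t^2}{\ell^2}\right).
\]
The second term on the right is independent of $t$. So, for another constant
$R_2\sim R_*$,
\begin{equation}\label{FINAL}
\ln R_h(t)=\ln R_2-\frac{(t-t_0)^2+o(1+t^2)}{2\Sigma^2}+O(\varepsilon/h).
\end{equation}
Now $\varepsilon/h\le C\ell^{3/2-D}(\ln\ell)^{3D}$. This tends to zero, which proves
(\ref{SHAPE}). For $D\ge3$ it is $o(\Sigma^{-2})$. Comparing a maximizer $t$ with
$t_0$ in (\ref{FINAL}) then gives $(t-t_0)^2\le o(1+t^2)$, so $t\to t_0$.
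\end{proof}

The same estimates show where the peak merges into the Debye background.

\begin{theorem}\label{FLANK}
Let $D\ge2$ and $0<s<D$. For fixed $\xi>0$ and $\omega=e^{-\xi\ell}$,
\begin{equation}
\lim_{\rho\to0}\frac1\ell\ln\frac{N(\omega^2)}{\omega^D}=\max(\Phi(\xi),0).
\end{equation}
At each fixed $\rho\le\rho_0$, the lower and upper limits of $N(\omega^2)/\omega^D$
as $\omega\to0$ lie between $c\rho^{-1-D/2}$ and $A_\rho$.
\end{theorem}

\begin{proof}
By Lemma~\ref{LAW} and Eqs.~(\ref{SHARP}) and~(\ref{SMALLA}), the ratio equals
$[\Dk(\theta)+o(1)]e^{\ell\Phi(\xi)}$ up to an error at most $e^{o(\ell)}$. When
$\Phi(\xi)\le0$, the matching lower bound is (\ref{TENT}). At fixed $\rho$ we have
$m/u\to\infty$, so (\ref{UP}) with $\delta=1$ and (\ref{TENT}) give the second claim.
\end{proof}

\section{The modes and the secondary peak}\label{MODES}

Let $P$ be the spectral projection of $M_\Lambda$ on $[0,\lambda]$. Let $\Pi$ be the
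coordinate projection on the particles with $W_x\le\lambda$. Each of these is alone
in a ball of radius $r$.

Ref.~\cite{GMPV} identifies the BP with a secondary peak of the dynamic structure
factor $S^{(1)}(p,\omega)$, on the strength of the limit $p\to\infty$. To examine
this at finite momentum, define
\begin{equation}
\mathcal S(p)=\sum_{x,y}e^{ip\cdot(x-y)}\,e^{-\Delta^2|x-y|^2/2}P_{xy}.
\end{equation}
Per particle, this is the integral of $\omega^2S^{(1)}(p,\omega)/(k_BTp^2)$ over
$\omega^2\le\lambda$, measured with a Gaussian momentum resolution $\Delta$.

\begin{theorem}\label{VECTORS}
Let $D\ge2$ and $0<s<D$. Fix $0<\xi<\xi_D$, put $\lambda=e^{-2\xi\ell}$, and let
$\rho\to0$. Then $\Trace(P-\Pi)^2$ is $o(N(\lambda))$ per particle. If $D\ge3$, the
same holds for $|\mathcal S(p)-\Trace P|$, uniformly in $p$ and in
$\Delta\ge(\ln\ell)/r$.
\end{theorem}

\begin{proof}
Write $F=F(\lambda)$. By (\ref{SHARP}) and Lemma~\ref{LAW},
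$|N(\mu)-F(\mu)|\le C\varepsilon F$ for $u^{-D}\lambda\le\mu\le2\lambda$. Jensen's
inequality for the spectral measure at $x$ gives
\[
G_x(\mu):=[(\mu-M_\Lambda)_+]_{xx}-(\mu-W_x)_+\ge0 .
\]
The sum of the $G_x(\mu)$ per particle is $\int_0^\mu[N(\mu')-F(\mu')]\,d\mu'$. For
$\mu\le2\lambda$ this is $O(\varepsilon\lambda F)$. If $W_x\ge(1+\delta)\lambda$,
then $\delta\lambda P_{xx}\le G_x((1+\delta)\lambda)$. Hence, per particle,
\begin{equation}\label{LEAK}
\sum_{x:\,W_x\ge(1+\delta)\lambda}P_{xx}\le C\varepsilon F/\delta,
\qquad0<\delta\le1 .
\end{equation}
The particles with $\lambda<W_x<(1+\delta)\lambda$ form a fraction $O(\delta F)$.
Take $\delta=\sqrt\varepsilon$ in the identity
\[
\Trace(P-\Pi)^2=\Trace\Pi-\Trace P+2\sum_{x:\,W_x>\lambda}P_{xx}.
\]
The result is $O(\sqrt\varepsilon F)$ per particle.

Next put $\beta_x=\sum_{y\ne x}e^{-\Delta^2|x-y|^2/2}$. Since
$2|P_{xy}|\le P_{xx}+P_{yy}$, we have
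$|\mathcal S(p)-\Trace P|\le\sum_xP_{xx}\beta_x$. We split this sum in three.
First, $\E e^{\beta_x}\le\exp(C\rho\Delta^{-D})\le e^m$, so the terms with
$\beta_x>4m$ contribute at most $4me^{-3m}$. Second, by Mecke's formula, the terms
with $W_x<2\lambda$ contribute at most
\[
F(2\lambda)\,\rho\int_{|y|>r/2}e^{-\Delta^2|y|^2/2}dy\le CFm\,e^{-c(\ln\ell)^2}.
\]
The remaining terms contribute $O(m\varepsilon F)$ by (\ref{LEAK}). For $D\ge3$ all
three are $o(F)$.
\end{proof}

The resolution $(\ln\ell)/r$ is much finer than the inverse interparticle distance
$\rho^{1/D}$. The theorem concerns the span of the soft modes. An individual
eigenvector may still be spread over many cavities.

\section{An example: the Gaussian case}\label{GAUSS}

\subsection{Three dimensions}

For $D=3$ and $s=2$ we have $\ell=9/(256\pi^2\rho^2)$, $\Sigma^2=2\ell/3$ and
$H(1/2)=2-2\ln2$. Theorem~\ref{PEAK} becomes Eq.~(\ref{INTRO}). The cavities at the
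peak have radius asymptotic to $3/(8\pi\rho)$. Height and position obey
\begin{equation}
\lim_{\rho\to0}\ \wBP\,R_h(\wBP)=\frac{2}{\sqrt\pi}\,e^{1-3\gamma/2}\approx1.29 .
\end{equation}
The height thus grows like $\wBP^{-1}$, whereas the instability mechanism of
Ref.~\cite{GMPV} gives $\wBP^{-1/2}$. Since $\xi_D=9/4$, Theorem~\ref{FLANK} shows
that, on a logarithmic scale, the excess of modes extends down to $\wBP^{9/4}$.

Theorem~\ref{PEAK} also covers the specific heat, where no resolution has to be
chosen. With $\hbar=k_B=1$,
\[
C_V(T)=\int\chi(\omega/T)\,dN(\omega^2),\qquad \chi(x)=\frac{x^2e^x}{(e^x-1)^2}.
\]
We have $\int_0^\infty x^{k-2}\chi(x)\,dx=\Gamma(k+1)\zeta(k)$ for $k>1$. So the
kernel $e^{3v}\chi(e^v)$ has mass $4\pi^4/15$ and mean
$\bar v=\Gamma'(5)/\Gamma(5)+\zeta'(4)/\zeta(4)$. Once normalized and centered, it
is an admissible $K$. For this $K$ and $h=1$, we get
$C_V/T^3=(4\pi^4/15)R_h(e^{\bar v}T)$. The hump of $C_V/T^3$ therefore has the same
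log-normal shape, and the temperature of its maximum satisfies
\begin{equation}
\lim_{\rho\to0}\frac{\wBP}{T_{\max}}=e^{\bar v}\approx4.23 .
\end{equation}

\subsection{Two dimensions}

For $D=s=2$, the exponent $\theta=2\pi\rho$ does not depend on frequency, and
$e^{-m}=\lambda^\theta$. The competition with sound then produces a positive
critical density.

\begin{theorem}\label{PLANE}
For Gaussian springs in $D=2$, fix $\rho$ and let $\omega\to0$. If $\rho<1/2\pi$,
then
\begin{equation}
N(\omega^2)\sim\frac{e^{-2\pi\gamma\rho}}{\Gamma(1+2\pi\rho)}\;\omega^{4\pi\rho}.
\end{equation}
If $\rho\ge1/2\pi$, then $N(\omega^2)/\omega^2$ stays between two positive
constants.
\end{theorem}

\begin{proof}
For $\theta<1$, the last term of (\ref{SHARP}) is $o(\lambda^\theta)$, and
Lemma~\ref{LAW} gives the claim. For $\theta\ge1$, use (\ref{TENT}) and (\ref{UP})
with $\delta=1$, noting that $m\tau^2\to0$.
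\end{proof}

\section{Conclusions}\label{CONCL}

In three dimensions the Gaussian ERM model does have a Boson peak that moves to
zero frequency and diverges as $\rho\to0$, as Ref.~\cite{GMPV} suggested. Its
critical behavior is an essential singularity, and it arises from rare cavities in
a network that is always stable. For all springs $e^{-r^s/s}$ with $0<s<D$ the
limiting shape is log-normal, and for $D\ge3$ the prefactor of $\wBP$ depends on
$D$ alone. In two dimensions the same cavities destroy Debye scaling of the
Gaussian model below $\rho=1/2\pi$.

The results on the peak are asymptotic. In $D=3$ the condition $\ell\gg1$ means
$\rho\ll0.06$, and we make no claim about densities of order one. We have
controlled $g(\omega)$ down to a relative resolution $\ell^{-1/2}$, but not
pointwise. We have not determined whether the modes at the peak are Anderson
localized, or whether sound has a linear dispersion relation at $\wBP$.

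\end{document}
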